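\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Robot rendezvous with variable gains]{Optimal rates in the robot rendezvous problem with variable gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paunonen and Seifert showed that solutions of the infinite \emph{robot rendezvous problem} converge at the optimal rate $O(t^{-1/2})$ when the Ces\`aro means of the initial positions converge uniformly like $O(n^{-1})$. We show that an arbitrarily small modulation of the robots' gains, fixed in advance, improves this rate to $O(t^{-1})$. The convergent initial constellations and their limits are unchanged, and up to time $t$ each robot departs from unit gain for a total time of only $O(\log^2t)$. For gains within $\varepsilon\le1/2$ of $1$, the best rate that can be guaranteed is of order $(t^{1/2}+\varepsilon t)^{-1}$. By contrast, no time-invariant or time-periodic first-order linear law based on relative positions, with finite range and bounded coefficients, guarantees the rate $o(t^{-1/2})$. We conclude by showing that for $N$ robots on a ring, with $1/N\le\varepsilon\le1/2$, the optimal time for reaching the centroid up to a relative error $\delta\le1/4$ is of order $N/\varepsilon+\varepsilon^{-2}\log(1/\delta)$.
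\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that infinitely many robots, one for each integer $k$, move in the complex plane, and that their positions $x_k(t)$ are governed by
\begin{equation}\label{eq:sys}
\dot x_k(t)=a_k(t)\big(x_{k-1}(t)-x_k(t)\big),\quad k\in\ZZ,\;t\ge0.
\end{equation}
Each robot heads straight for its predecessor, and all it can choose is its \emph{gain} $a_k(t)$. We ask how quickly the robots can be brought together, uniformly in $k$, when the gains have to stay close to $1$.

The case of unit gains is the robot rendezvous problem of Feintuch and Francis \cite{FF12a,FF12b}. Given a bounded initial constellation $x_0=(x_k(0))$ and a point $c\in\CC$, let
$$\omega(n)=\sup_{k\in\ZZ}\bigg|\frac1n\sum_{j=1}^nx_{k-j}(0)-c\bigg|,\quad n\ge1.$$
Paunonen and Seifert \cite{PS17a,PS17b} proved that the robots converge uniformly to $c$ precisely when $\omega(n)\to0$. They also proved that under the condition
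\begin{equation}\label{eq:quant}
\omega(n)=O\big(n^{-1}\big),\quad n\to\infty,
\end{equation}
the rate of convergence is $O(t^{-1/2})$, and that for unit gains this is best possible. Extensions to other systems invariant in space and time appear in \cite{PS17a,PS18}.

A square root is therefore lost in passing from the Ces\`aro means to the robots. The purpose of this note is to show that the loss can be removed by a modulation of the gains which is both small and rare. For each $\varepsilon\in(0,1/2]$ we construct gains in $[1-\varepsilon,1+\varepsilon]$, independent of $x_0$, for which \eqref{eq:quant} implies convergence to the same point $c$ at the rate $(t^{1/2}+\varepsilon t)^{-1}$. No gains in this range can guarantee a better order, even if they are chosen with knowledge of $x_0$. Nor can the exponent $1/2$ be improved by gains which are periodic in $t$, or which have a fixed period in $k$.

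The closest earlier results concern distributed averaging. On a path of $N$ agents, smooth time-invariant rules without memory need time of order at least $N^2\log(1/\delta)$ to reduce the error by a factor $\delta$ \cite{OT11}. Diffusive rates can be beaten by giving the agents memory \cite{BBG20,Ol14}. On a ring of even size, linear time is also achieved by a time-varying rule in which the agents almost swap values with each of their two neighbours in turn \cite{FMGP16}. Neither device is available in \eqref{eq:sys}. Static asymmetric gains can improve convergence rates greatly \cite{BMH09,HB12}, but in averaging problems they generally change the limit. We also draw on the idea that time-dependent periodic forcing can enhance a diffusion coefficient \cite{GDH96,SRHP98}, and we mention that time-dependent conductances can make a random walk ballistic \cite{HK15}. What is needed here, and appears to be new, is a small perturbation under which \emph{every} robot averages over a number of initial positions proportional to $t$, without any bias in the limit.

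Our approach is to prescribe a conserved weight first and to read off the gains from it. This is carried out in Section~\ref{sec:gains}, and Section~\ref{sec:quant} contains the main result and the matching lower bound. In Section~\ref{sec:periodic} we show that periodic laws, and the symmetric model of \cite{FF12a,PS17b} with variable gains, admit no such improvement. Section~\ref{sec:ring} deals with finitely many robots.

\section{Constructing `fast' gains}\label{sec:gains}

We first fix some notation. We write $\|\cdot\|$ for the norm of $\ell^\infty(\ZZ)$ and for the associated operator norm, and $C$ for a positive absolute constant which may change from line to line. By \emph{gains} in \eqref{eq:sys} we mean measurable functions $a_k$ with values in $[1/2,3/2]$, and differential equations are understood to hold almost everywhere. The solution of \eqref{eq:sys} satisfies $x(t)=U(t,s)x(s)$ for $t\ge s$, where the matrix $U(t,s)=(u_{kj}(t,s))$ has non-negative entries and row sums $1$, and
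\begin{equation}\label{eq:kolm}
\partial_tu_{kj}=a_k(t)(u_{k-1,j}-u_{kj}),\qquad \partial_su_{kj}=a_j(s)u_{kj}-a_{j+1}(s)u_{k,j+1}.
\end{equation}
The entry $u_{kj}(t,s)$ vanishes for $j>k$ and is at most $(2(t-s))^{k-j}/(k-j)!$ otherwise, which justifies the termwise differentiations below.

A \emph{weight} for given gains on $[0,T]$ is a family of positive Lipschitz functions $w_k$, bounded above and away from zero uniformly in $k$, such that
$$\dot w_k=J_k-J_{k+1},\quad\text{where } J_k=a_kw_k.$$
Given a weight, let $\EE_t(f)=\sum_kJ_k(t)|f_k-f_{k-1}|^2$. Every solution $f$ of \eqref{eq:sys} satisfies the first of the identities
\begin{equation}\label{eq:forward}
\frac{\dd}{\dd t}(w_kf_k)=J_kf_{k-1}-J_{k+1}f_k,\qquad \frac{\dd}{\dd t}\sum_kw_k|f_k|^2=-\EE_t(f),
\end{equation}
and summable solutions satisfy the second, by summation by parts. Similarly, if we fix $k$ and let $h_l(s)=u_{kl}(T,s)/w_l(s)$, then $\sum_lw_lh_l=1$ and \eqref{eq:kolm} gives
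\begin{equation}\label{eq:backward}
-\dot h_l=\frac{J_{l+1}}{w_l}(h_{l+1}-h_l),\qquad \frac{\dd}{\dd s}\sum_lw_lh_l^2=\EE_s(h).
\end{equation}
Thus $h$ solves an equation of the form \eqref{eq:sys}, with bounded non-negative coefficients and with space and time reversed.

Call a real sequence $f$ \emph{unimodal} if $f_l\ge\min\{f_j,f_k\}$ whenever $j\le l\le k$. Any map $f\mapsto((1-\theta_k)f_k+\theta_kf_{k-1})$ with $\theta_k\in[0,1]$ preserves unimodality, because it samples the piecewise linear interpolant of $f$ at the non-decreasing sequence of points $k-\theta_k$. By Euler's method, with $\theta_k$ the integral of $a_k$ over one step, $U(t,s)$ is a norm limit of products of such maps. Hence its columns are unimodal, and by the same argument so is $h(s)$. In particular, if there is a weight with $w(0)$ constant, then the \emph{rows} of $U(T,0)$ are unimodal.

We now describe the construction. Its parameters are numbers $\lambda\in(0,1/6]$, $L>0$ and $\gamma\in[0,1)$, and a continuous piecewise linear function $\chi$ of time with $0\le\chi\le1$ and $|\dot\chi|\le\lambda/L$. Let $\phi(y)=(1+e^{-\lambda y})^{-1}$ and $\kappa=\phi'=\lambda\phi(1-\phi)$, so that
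\begin{equation}\label{eq:kappa}
\int_\RR\kappa(y)\,\dd y=1,\qquad|\kappa'|\le\lambda\kappa,\qquad\frac\lambda4e^{-\lambda|y|}\le\kappa(y)\le\lambda e^{-\lambda|y|}.
\end{equation}
For each $v\in\RR$ consider a marker whose position at time $t$ is
$$\xi_v(t)=t+\max\{v,(m+\chi(t))L\},\quad\text{where } m=\lfloor v/L\rfloor.$$
Note that $\xi_{v+L}=\xi_v+L$ and $|\dot\xi_v-1|\le\lambda$, with one-sided derivatives at corners. Let $\kappa_\gamma=(\kappa-\lambda\gamma^2)_+$ and $\eta=\gamma(4+\lambda L)$, and define
\begin{align*}
\rho(y,t)&=\eta+\int_\RR\kappa_\gamma(y-\xi_v(t))\,\dd v,\\
J(y,t)&=\eta+\int_\RR\dot\xi_v(t)\,\kappa_\gamma(y-\xi_v(t))\,\dd v.
\end{align*}
Finally, let
\begin{equation}\label{eq:gains}
w_k(t)=\int_k^{k+1}\rho(y,t)\,\dd y,\qquad J_k(t)=J(k,t),\qquad a_k(t)=\frac{J_k(t)}{w_k(t)}.
\end{equation}
A superscript $0$ denotes the corresponding quantities for $\gamma=0$.

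The idea is as follows. As $\chi$ increases from $0$ to $1$, the markers in each cell of length $L$ are swept into a single point. The weight of the cell is then carried by about $1/\lambda$ neighbouring robots, which soon agree with one another. Returning $\chi$ to $0$ spreads their common position over the whole cell. The truncation by $\gamma$ serves only to make most of the gains exactly $1$.

\begin{lem}\label{lem:weights}
The functions in \eqref{eq:gains} have the following properties.
\begin{enumerate}[\upshape(a)]
\item We have $|a_k-1|\le3\lambda$, $J_{k+1}\le\frac32w_k$ and $w_k^0\le w_k\le w_k^0+\eta$. Moreover, $w$ is a weight for the gains $a_k$ on bounded time intervals.
\item Inside any time interval on which $\chi=0$ we have $a_k=1$ and $w_k=Z$, where $Z=\eta+\int_\RR\kappa_\gamma(y)\,\dd y\in[1,1+\eta]$.
\item Inside any time interval on which $\chi=1$ we have
$$\EE_t(g)\ge\frac{\lambda^2}{24}\sum_kw_k^0(t)g_k^2$$
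for all finitely supported $g\ge0$ such that $\sum_{g_k>0}w^0_k(t)\le L/2$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:kappa} we have $0\le\kappa-\kappa_\gamma=\min\{\kappa,\lambda\gamma^2\}\le\lambda\gamma e^{-\lambda|y|/2}$, and comparison with an integral gives $\sum_me^{-\lambda|y-mL|/2}\le1+4/(\lambda L)$. Splitting the integral over $v$ into periods, we obtain
$$0\le\int_\RR(\kappa-\kappa_\gamma)(y-\xi_v(t))\,\dd v\le\eta,$$
and hence $\rho^0\le\rho\le\rho^0+\eta$. Since $|\kappa_\gamma'|\le\lambda\kappa$, it follows that $|\partial_y\rho|\le\lambda\rho^0\le\lambda\rho$. We also have $|J-\rho|\le\lambda\rho$. Therefore both $J_k/w_k$ and $J_{k+1}/w_k$ lie in
$$\big[(1-\lambda)e^{-\lambda},(1+\lambda)e^\lambda\big]\subset[1-3\lambda,1+3\lambda].$$
The function $\rho$ is continuous, positive and $L$-periodic in $y$, and it satisfies $\partial_t\rho=-\partial_yJ$. Integrating this equation over $[k,k+1]$ completes the proof of (a). If $\chi=0$ then $\xi_v(t)=t+v$, so $\rho=J=Z$ and $\rho^0=1$. This gives (b).

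Now suppose that $\chi=1$. Then $J=\rho\ge\rho^0=J^0$ and
\begin{equation}\label{eq:clumps}
\rho^0(y,t)=L\sum_{m\in\ZZ}\kappa(y-t-mL).
\end{equation}
Let $I=\{p,\dots,q-1\}$ satisfy $\sum_{k\in I}w_k^0\le L/2$. Put $\alpha_m=\phi(p-t-mL)$, $\beta_m=\phi(q-t-mL)$ and $d_m=\beta_m-\alpha_m$. Then $\sum_{k\in I}w_k^0=L\sum_md_m$, so that $0\le d_m\le1/2$ and
$$\alpha_m(1-\alpha_m)+\beta_m(1-\beta_m)=d_m(1-d_m)+2\alpha_m(1-\beta_m)\ge d_m/2.$$
Multiplying by $\lambda L$ and summing over $m$ gives $J_p^0+J_q^0\ge\frac\lambda2\sum_{k\in I}w_k^0$. As in the usual proof of Cheeger's inequality, we apply this to the maximal intervals in $\{k:g_k^2>s\}$ and integrate over $s>0$. The result is
$$\frac\lambda2\sum_kw_k^0g_k^2\le\sum_kJ_k^0|g_k^2-g_{k-1}^2|\le\EE_t(g)^{1/2}\Big(\sum_kJ_k^0(g_k+g_{k-1})^2\Big)^{1/2}.$$
By (a) the last sum is at most $6\sum_kw_k^0g_k^2$, and (c) follows.
\end{proof}

The next result describes one complete cycle of sweeping and spreading. Its proof uses Nash's method with an evolving measure, as in \cite{DHZ17,SZ11}, and a standard truncation argument; see for instance \cite{GMT06}.

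\begin{prp}\label{prp:cycle}
Let $0<\varepsilon\le1/2$ and $T\ge1$. There exist gains on $[0,T]$ with $|a_k-1|\le\varepsilon$ such that:
\begin{enumerate}[\upshape(a)]
\item there is a weight all of whose entries equal $1$ at times $0$ and $T$;
\item $u_{kj}(T,0)\le C(T^{1/2}+\varepsilon T)^{-1}$ for all $j,k\in\ZZ$;
\item for each $k$, the set $\{t\in[0,T]:a_k(t)\ne1\}$ has measure at most $C\varepsilon^{-2}\log(4+T)$.
\end{enumerate}
\end{prp}

\begin{proof}
Let $\lambda=\varepsilon/3$, $\tau=T/6$, $L=\lambda\tau$ and $\gamma=(4+T)^{-3}$. Let $\chi$ equal $0$ on $[0,\tau]\cup[5\tau,T]$ and $1$ on $[2\tau,4\tau]$, and be linear in between. Since $L\le T/36$ and $\eta\le(4+T)^{-2}$, we have $Z\le2$ and $\eta(1+2T)\le1/L$. We use the gains \eqref{eq:gains}. Then $|a_k-1|\le\varepsilon$, and (a) holds for the weight $w/Z$.

To prove (b), fix $j$ and $k$ and let $f_l(t)=u_{lj}(t,0)/Z$. Then $0\le f_l\le1$, and $\sum_lw_lf_l=1$ by \eqref{eq:forward}. Since $f(t)$ is unimodal,
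$$\frac{\dd}{\dd t}\sum_lf_l\le\frac32\sum_l(f_{l-1}-f_l)_+\le\frac32,$$
so $\eta\sum_lf_l^2\le\eta(1+2T)\le1/L$. The function $V=\sum_lw_lf_l^2$ is non-increasing. The non-zero entries of $Zf(\tau)$ are the Poisson probabilities of mean $\tau$, so by Fourier inversion
$$V(\tau)\le\max_lf_l(\tau)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\tau(1-\cos\theta)}\,\dd\theta\le\tau^{-1/2}.$$
For $2\tau<t<4\tau$ let $g=(f-2/L)_+$. As $\sum_lw_l^0f_l\le1$, Lemma~\ref{lem:weights}(c) applies to $g$. Using $g^2\ge f^2-4f/L$ and $w_l^0\ge w_l-\eta$, we find that
$$-\dot V=\EE_t(f)\ge\EE_t(g)\ge\frac{\lambda^2}{24}\Big(V-\frac5L\Big).$$
Since $ze^{-z^2/24}\le3$ for $z=\lambda\tau^{1/2}$, this gives
$$V(3\tau)\le\frac5L+\tau^{-1/2}e^{-\lambda^2\tau/24}\le\frac8L.$$
Thus $V(3\tau)\le\min\{\tau^{-1/2},8/L\}$.

Now let $h_l(s)=u_{kl}(T,s)/w_l(s)$. This sequence is unimodal, satisfies $0\le h_l\le1$ and $\sum_lw_lh_l=1$, and solves \eqref{eq:backward} with coefficients at most $3/2$ which equal $1$ on $(5\tau,T)$. The same argument, run backwards from $T$, therefore bounds $\sum_lw_lh_l^2$ at time $3\tau$ by the same quantity. By the Cauchy--Schwarz inequality,
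$$u_{kj}(T,0)=Z\sum_lw_l(3\tau)h_l(3\tau)f_l(3\tau)\le2\min\{\tau^{-1/2},8/L\}.$$
Since $L=\varepsilon T/18$, this proves (b).

For (c), note that $\kappa_\gamma$ vanishes outside $[-R,R]$, where $R=6\lambda^{-1}\log(4+T)$. Suppose that the window $[k-R,k+1+R]$ meets neither of the lattices $t+L\ZZ$ and $t+\chi(t)L+L\ZZ$. Then either it contains no markers, or it is filled by unswept markers $\xi_v(t)=t+v$. On $[k,k+1]$ we have $\rho=J=\eta$ in the first case and $\rho=J=Z$ in the second, so $a_k(t)=1$. Each lattice moves to the right with speed at least $5/6$, through a total distance $T=6L/\lambda$. It therefore meets the window for a total time of at most $\frac65(6/\lambda+1)(2R+1)$, and (c) follows.
\end{proof}

\section{A sharp quantified result}\label{sec:quant}

Following \cite{PS17b}, we call $x_0\in\ell^\infty(\ZZ)$ \emph{good} for given gains if the solution $x(t)$ converges in norm as $t\to\infty$. With $\omega$ as in Section~\ref{sec:intro}, let
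$$D(n)=\max_{1\le m\le n}m\,\omega(m),\quad n\ge1.$$
Then $\omega(n)\to0$ if and only if $D(n)/n\to0$, and \eqref{eq:quant} holds if and only if $D$ is bounded. In our main result the permitted deviation from unit gain may also shrink with time.

\begin{thm}\label{thm:main}
Let $\varepsilon\colon[0,\infty)\to(0,1/2]$ be non-increasing, and let $n(t)=\lceil t^{1/2}+t\varepsilon(t)\rceil$. There exist gains with $|a_k(t)-1|\le\varepsilon(t)$ for all $k$ and $t$ which have the following properties.
\begin{enumerate}[\upshape(a)]
\item For all $x_0\in\ell^\infty(\ZZ)$ and $c\in\CC$,
$$\sup_{k\in\ZZ}|x_k(t)-c|\le C\,\frac{D(n(t))}{n(t)},\quad t>0.$$
\item A constellation $x_0$ is good if and only if $\omega(n)\to0$ for some $c\in\CC$, and in this case all robots converge to $c$.
\item For all $k\in\ZZ$ and $t>0$, the set $\{s\in[0,t]:a_k(s)\ne1\}$ has measure at most $C\varepsilon(2t)^{-2}\log^2(4+t)$.
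\end{enumerate}
\end{thm}

\begin{proof}
Use unit gains on $[0,1)$. On $[2^{m-1},2^m)$, $m\ge1$, use the gains of Proposition~\ref{prp:cycle} with parameters $\varepsilon(2^m)$ and $T=2^{m-1}$, translated in time. Part (c) follows by summing over the cycles which begin before time $t$. The weights of the cycles join up to form a weight $w$ whose entries equal $1$ at times $0,1,2,4,\dots$. Hence the rows of $U(t,0)$ are unimodal for every $t$, and by \eqref{eq:forward} the columns of $U(2^{m-1},0)$ sum to $1$.

If $2^m\le t<2^{m+1}$ with $m\ge1$, write
$$U(t,0)=U(t,2^m)\,U(2^m,2^{m-1})\,U(2^{m-1},0).$$
The first factor has row sums $1$ and the last has column sums $1$, so any upper bound for the entries of the middle factor also holds for the product. Since $2^{m-1}>t/4$ and $\varepsilon(2^m)\ge\varepsilon(t)$, we obtain $u_{kj}(t,0)\le C/n(t)$. For $0<t<2$ this bound is trivial.

Fix $k$ and $t$, and let $n=n(t)$. The sets $I_s=\{j:u_{kj}(t,0)>s\}$, $s>0$, are finite intervals. They are empty for $s>C/n$, and $\int_0^\infty|I_s|\,\dd s=1$. Cutting $I_s$ into at most $1+|I_s|/n$ intervals of length at most $n$, we find that
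$$|x_k(t)-c|=\bigg|\int_0^{C/n}\sum_{j\in I_s}(x_j(0)-c)\,\dd s\bigg|\le(C+1)\frac{D(n)}n.$$
This proves (a) and the sufficiency in (b).

Conversely, suppose that $x(t)\to z$ in norm. If $z_{k-1}\ne z_k$, then since $a_k\ge1/2$ the component of $\dot x_k$ in the direction of $z_{k-1}-z_k$ is eventually bounded below by a positive number, which is impossible. So $z$ is constant, and after a translation we may take $z=0$ and $c=0$. Sum the first identity in \eqref{eq:forward} over $n$ consecutive indices and integrate over $[0,2^m]$. The right-hand side telescopes, and we obtain $\omega(n)\le\|x(2^m)\|+K_m/n$ with $K_m$ independent of $n$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\omega(n)\to0$.
\end{proof}

In particular, if $\varepsilon$ is constant and $\omega(n)=O(n^{-\alpha})$ for some $\alpha\in(0,1]$, then the robots converge at the rate $O(t^{-\alpha})$. The following result shows that for $\alpha=1$ nothing better can be guaranteed. The constellation in it does not depend on the gains, so the bound applies equally to gains generated by feedback.

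\begin{thm}\label{thm:lower}
There exists a constellation $x_0$, satisfying $\omega(n)\le2/n$ with $c=0$, which has the following property. For every measurable $\varepsilon\colon[0,\infty)\to[0,1/2]$ and all gains with $|a_k(t)-1|\le\varepsilon(t)$,
$$\inf_{z\in\CC}\,\sup_{k\in\ZZ}|x_k(t)-z|\ge\frac1{36}\bigg(1+t^{1/2}+\int_0^t\varepsilon(s)\,\dd s\bigg)^{-1},\quad t\ge0.$$
\end{thm}

\begin{proof}
By \eqref{eq:kolm}, row $k$ of $U(t,0)$ is the distribution of $k-\nu_t$, where $\nu$ is a counting process with intensity $a_{k-\nu_s}(t-s)$ at time $s$. If $\Lambda$ is the integral of this intensity over $[0,t]$, then $\mathbb E(\nu_t-\Lambda)^2=\mathbb E\Lambda\le3t/2$ and $|\Lambda-t|\le\int_0^t\varepsilon(s)\,\dd s$. Hence
\begin{equation}\label{eq:moment}
\sum_lu_{kl}(t,0)|l-(k-t)|\le(3t/2)^{1/2}+\int_0^t\varepsilon(s)\,\dd s.
\end{equation}

Choose disjoint intervals $I_n\subset\ZZ$, $n=2,4,6,\dots$, with $|I_n|=3n^2$. Let $x_l(0)=n^{-1}e^{2\pi il/n}$ for $l\in I_n$, and let $x_l(0)=0$ elsewhere. The entries sum to $0$ over each $I_n$, and to a number of modulus at most $1$ over each subinterval of $I_n$. Thus $D\le2$. Moreover, if $j$ lies in the middle third of $I_n$, then
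$$|x_l(0)-x_j(0)|\le2\pi n^{-2}|l-j|,\quad l\in\ZZ.$$
This is clear for $l\in I_n$, and for other $l$ the left-hand side is at most $1$ while $|l-j|\ge n^2$.

Let $W=1+t^{1/2}+\int_0^t\varepsilon(s)\,\dd s$, and choose an even $n$ with $16W\le n\le18W$. For $j$ as above and $k=j+\lfloor t\rfloor$, estimate \eqref{eq:moment} gives
$$|x_k(t)-x_j(0)|\le\frac{2\pi}{n^2}\cdot\frac{5W}4\le\frac1{2n}.$$
Apply this to two indices $j$ which differ by $n/2$. Their initial positions are $2/n$ apart, so at time $t$ there are two robots at least $1/n$ apart. The result follows.
\end{proof}

For constant $\varepsilon$ and $t\ge1$, the two theorems identify the optimal rate under \eqref{eq:quant} as $(t^{1/2}+\varepsilon t)^{-1}$, with constants independent of $\varepsilon$. For $\varepsilon(t)=\varepsilon_0(1+t)^{-\beta}$, where $0<\varepsilon_0\le1/2$ and $\beta\ge0$, they show that it is $t^{-\max\{1/2,\,1-\beta\}}$. So even gains which tend to $1$ uniformly can improve on \cite[Theorem~3.1]{PS17b}, and the threshold lies at $\beta=1/2$.

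\section{The periodic and symmetric cases}\label{sec:periodic}

The gains in Theorem~\ref{thm:main} vary on ever longer scales of time and space. One might hope to obtain the same effect from a fixed law, perhaps by using more neighbours, or coefficients of either sign which differ from robot to robot. Consider therefore the system
\begin{equation}\label{eq:general}
\dot x_k(t)=\sum_{|m|\le R}b_{k,m}(t)\big(x_{k-m}(t)-x_k(t)\big),\quad k\in\ZZ,\;t\ge0,
\end{equation}
where $R$ is finite and the $b_{k,m}$ are uniformly bounded measurable complex-valued functions. We again write $U(t,s)$ for the solution operators.

Let $S$ be the right shift, and put $\nabla=I-S$, $\one=(1)_{k\in\ZZ}$ and $e_\theta=(e^{ik\theta})_{k\in\ZZ}$. The range of $\nabla$ on $\ell^\infty(\ZZ)$ consists of the sequences with bounded partial sums, that is, those satisfying \eqref{eq:quant} with $c=0$. We shall use the fact that if matrices $B_n$ act boundedly on $\ell^\infty(\ZZ)$, then
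\begin{equation}\label{eq:schur}
\|B_ny\|\to0\text{ for all }y\in\ell^\infty(\ZZ)\quad\Longrightarrow\quad\|B_n\|\to0.
\end{equation}
To see this, choose a row of each $B_n$ with $\ell^1$-norm at least $\|B_n\|/2$. These rows tend to zero weakly in $\ell^1(\ZZ)$, and hence in norm by Schur's theorem.

\begin{thm}\label{thm:periodic}
Suppose that the coefficients in \eqref{eq:general} are independent of $t$, or more generally have a common period $p>0$ in $t$. Then there exists $x_0$ satisfying \eqref{eq:quant} with $c=0$ such that $\limsup_{t\to\infty}t^{1/2}\|x(t)\|>0$.
\end{thm}

\begin{proof}
Suppose not, and let $Q=U(p,0)$. By \eqref{eq:schur} the numbers $r_n=\|Q^n\nabla\|$ satisfy $r_n=o(n^{-1/2})$. In this proof $K$ denotes a constant which may depend on the system. We have $Q\one=\one$. Also $|Q_{kj}|\le Ke^{-|k-j|}$, because the $n$th term of the Dyson series for $Q$ has range $nR$ and norm at most $K^n/n!$.

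Write $Q=\sum_mS^mM_m$, where $M_m$ is multiplication by $(Q_{j+m,j})_{j\in\ZZ}$. We have $S^m=I+\nabla P_m$, where $P_m$ is, up to sign, a sum of $|m|$ powers $S^l$ with $|l|\le|m|$. Hence
\begin{equation}\label{eq:split}
Q=q+\nabla B,
\end{equation}
where $q$ is multiplication by the column sums $q_j=\sum_kQ_{kj}$, and the entries of $B=\sum_mP_mM_m$ decay exponentially and uniformly away from the diagonal.

We first reduce to the case where $q$ is constant. Suppose there are $l\ge1$ and $\sigma>0$ such that every interval of $l$ integers contains some $k$ with $|q_k-q_{k+1}|\ge\sigma$. Partition $\ZZ$ into intervals of this length and choose one such $k$ in each. Let $y_k=l/(q_k-q_{k+1})$ at the chosen indices and $y_k=0$ elsewhere. Then $((q_k-q_{k+1})y_k)-\one$ has bounded partial sums, and
$$(q\nabla y)_k=(q_k-q_{k+1})y_k+(q_{k+1}y_k-q_ky_{k-1}).$$
It follows that $Q\nabla y=\one+\nabla y'$ for some bounded $y'$. But then $\one=Q^{n+1}\nabla y-Q^n\nabla y'\to0$, which is absurd. Consequently there are integers $k_i$ such that $\max_{|k-k_i|\le i}|q_k-q_{k+1}|\to0$ as $i\to\infty$.

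A subsequence of the translates $(Q_{k+k_i,j+k_i})_{k,j}$ converges entrywise, and we replace $Q$ by this limit operator. By dominated convergence it has row sums $1$ and constant column sums, and its powers are the entrywise limits of the powers of the translates. It obeys the same exponential bound, and $\|Q^n\nabla\|\le r_n$ by Fatou's lemma. Applying \eqref{eq:split} for the new $Q$ to $\one$, we see that the bounded sequence $B\one$ has constant increments. Hence $B\one=v\one$ for some $v\in\CC$, and $q=1$.

The decay of the entries of $B$ now gives $\|z_\theta\|\le K|\theta|$ for $z_\theta=Be_\theta-ve_\theta$, and
$$Qe_\theta=\mu_\theta e_\theta+\nabla z_\theta,\quad\text{where }\mu_\theta=1+v(1-e^{-i\theta}).$$
Since $\mu_\theta+\mu_{-\theta}=2+2v(1-\cos\theta)$, one of the choices $\theta=\pm n^{-1/2}$ satisfies $|\mu_\theta|\ge1-|v|/(2n)$. For this choice and all large $n$ we have $|\mu_\theta|^{-m}\le K$ for $0\le m\le n$. The telescoping identity
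$$e_\theta=\mu_\theta^{-n}Q^ne_\theta-\sum_{m=0}^{n-1}\mu_\theta^{-m-1}Q^m\nabla z_\theta,$$
together with $\nabla e_\theta=(1-e^{-i\theta})e_\theta$, yields
$$1\le K\bigg(n^{1/2}r_n+n^{-1/2}\sum_{m=0}^{n-1}r_m\bigg).$$
The right-hand side tends to zero, and this contradiction proves the result.
\end{proof}

We turn next to the symmetric model
\begin{equation}\label{eq:symm}
\dot x_k(t)=a_k(t)\Big(\tfrac12\big(x_{k-1}(t)+x_{k+1}(t)\big)-x_k(t)\Big),\quad k\in\ZZ,\;t\ge0.
\end{equation}
For unit gains, \cite[Theorem~4.1]{PS17b} gives the rate $O(t^{-1})$ on the range of $\frac12(S+S^{-1})-I=\frac12\nabla^2S^{-1}$. Here variable gains are of no help, however they depend on time.

\begin{thm}\label{thm:symm}
Consider either \eqref{eq:symm} with non-negative, measurable and uniformly bounded $a_k$, or \eqref{eq:sys} with gains satisfying $a_{k+N}=a_k$ for some fixed $N\ge1$. For every integer $m\ge1$ there exists $x_0$ in the range of $\nabla^m$ such that $\limsup_{t\to\infty}t^{m/2}\|x(t)\|>0$.
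\end{thm}

\begin{proof}
In both cases the solution operators are contractions. We claim that
\begin{equation}\label{eq:wave}
\|U(t,0)e_\theta\|\ge1-Kt\theta^2
\end{equation}
for some $K\ge1$ independent of $t$ and $\theta$. The time-independent function $e_\theta$ solves \eqref{eq:symm} up to an error of norm at most $K\theta^2$, so in the first case the claim follows by variation of constants. In the second case let $z_k(t)=\sum_ju_{kj}(t,0)j$, which solves \eqref{eq:sys} and satisfies $z_{k+N}=z_k+N$. The increments $d_k=z_k-z_{k-1}$ obey $\dot d_k=a_{k-1}d_{k-1}-a_kd_k$. They therefore remain non-negative, and hence are at most $N$. By Taylor's theorem $(e^{i\theta z_k(t)})$ solves \eqref{eq:sys} up to an error of norm at most $N^2\theta^2$, and \eqref{eq:wave} follows again.

Taking $\theta=(2Kt)^{-1/2}$ shows that $t^{m/2}\|U(t,0)\nabla^m\|$ is bounded away from zero for $t\ge1$. It remains to apply \eqref{eq:schur}.
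\end{proof}

The case $m=2$ shows that no such gains improve the rate in \cite[Theorem~4.1]{PS17b}. The case $m=1$ shows that under \eqref{eq:quant} the symmetric model cannot guarantee more than $t^{-1/2}$, whereas the one-sided model can reach $t^{-1}$.

\section{Finitely many robots}\label{sec:ring}

We end by considering $N$ robots on a ring, which amounts to requiring the constellation and the gains in \eqref{eq:sys} to be $N$-periodic in $k$. With unit gains the robots converge to their centroid $c$ at an exponential rate of order $N^{-2}$. Our construction makes this rate independent of $N$, after an initial delay, and leaves the limit unchanged.

\begin{thm}\label{thm:ring}
Let $N\ge3$ and $1/N\le\varepsilon\le1/2$.
\begin{enumerate}[\upshape(a)]
\item There exist $N$-periodic gains with $|a_k-1|\le\varepsilon$ such that, for every $N$-periodic $x_0$ with centroid $c$,
$$\|x(t)-c\one\|\le2\exp\big(\varepsilon N-\varepsilon^2t/432\big)\|x_0-c\one\|,\quad t\ge0.$$
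\item Let $x_k(0)=e^{2\pi ik/N}$ and $0<\delta\le1/4$. For any $N$-periodic gains with $|a_k-1|\le\varepsilon$, the inequality $\|x(t)\|\le\delta$ implies that
$$t\ge C^{-1}\big(N/\varepsilon+\varepsilon^{-2}\log(1/\delta)\big).$$
\end{enumerate}
\end{thm}

\begin{proof}
For (a), use the gains \eqref{eq:gains} with $\lambda=\varepsilon/3$, $L=N$, $\gamma=0$ and $\chi(t)=\min\{1,t/\tau\}$, where $\tau=N/\lambda$. All sums over $k$, including the one in $\EE_t$, now run over one period. We may assume that $c=0$ and $\|x_0\|=1$. Since $w(0)=\one$, we have $\sum_kw_k=N$ and $\sum_kw_kx_k=0$ at all times.

Let $t>\tau$, let $f$ be the real or imaginary part of $x(t)$, and let $b$ be a median of $f$ with respect to $w(t)$. The sequences $(f-b)_\pm$ have supports of weight at most $N/2$ per period, so the proof of Lemma~\ref{lem:weights}(c) applies to them. Adding the two estimates gives
$$\EE_t(f)\ge\frac{\lambda^2}{24}\sum_kw_k(f_k-b)^2\ge\frac{\lambda^2}{24}\sum_kw_kf_k^2.$$
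Hence $V=\sum_kw_k|x_k|^2$ satisfies $V(s)\le Ne^{-\lambda^2(s-\tau)/24}$ for $s\ge\tau$.

If $s=t-\lambda^{-2}\ge\tau$, then by \eqref{eq:forward} there exists $t'\in(s,t)$ with $\EE_{t'}(x(t'))\le\lambda^2V(s)$. By \eqref{eq:kappa} and \eqref{eq:clumps} we have $J_k(t')\ge\frac14\lambda Ne^{-\lambda N/2}$. Since $0$ lies in the convex hull of the positions, $\|x(t)\|\le\|x(t')\|\le\sum_k|x_k(t')-x_{k-1}(t')|$. Therefore
$$\|x(t)\|^2\le\EE_{t'}(x(t'))\sum_k\frac1{J_k(t')}\le4\lambda N\exp\Big(\frac{\lambda N}2+\frac{1+\lambda N-\lambda^2t}{24}\Big).$$
Using $\lambda N\le e^{\lambda N-1}$ we obtain $\|x(t)\|\le2\exp(\lambda N-\lambda^2t/48)$. For $t<\tau+\lambda^{-2}$ this bound exceeds $1$ and so holds trivially. This proves (a).

For (b), observe first that \eqref{eq:moment} gives
$$\big|x_k(t)-e^{2\pi i(k-t)/N}\big|\le\frac{2\pi}N\big((3t/2)^{1/2}+\varepsilon t\big).$$
So $\|x(t)\|\le1/4$ forces $t\ge C^{-1}\min\{N^2,N/\varepsilon\}=C^{-1}N/\varepsilon$. It therefore suffices to prove that
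\begin{equation}\label{eq:exp}
\|x(t)\|\ge\tfrac12e^{-43\varepsilon^2t},\quad t\ge0.
\end{equation}
We use a determinant argument in the spirit of \cite{KM59}. For $\mathbf k=(k_1,k_2,k_3)$ with $k_1\le k_2\le k_3\le k_1+N$, let $A(\mathbf k,t)$ be the signed area of the triangle formed by the corresponding robots. It vanishes unless all three inequalities are strict. When they are, let $\mathbf k^i$ be obtained from $\mathbf k$ by decreasing $k_i$ by $1$. Since signed area is affine in each vertex,
\begin{equation}\label{eq:area}
\dot A(\mathbf k,t)=\sum_{i=1}^3a_{k_i}(t)\big(A(\mathbf k^i,t)-A(\mathbf k,t)\big).
\end{equation}
By periodicity this is a finite linear system. Its off-diagonal coefficients are non-negative, so it obeys the comparison principle.

Let $\Delta=A(\cdot,0)\ge0$ and $d_i=\Delta(\mathbf k^i)-\Delta(\mathbf k)$. With unit gains the polygon simply rotates and shrinks, and $A=e^{-\mu t}\Delta$ with $\mu=2-2\cos(2\pi/N)\le40\varepsilon^2$. Hence $\sum_id_i=-\mu\Delta(\mathbf k)$. For general gains it follows that
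\begin{align*}
\sum_ia_{k_i}\big(\Delta(\mathbf k^i)^2-\Delta(\mathbf k)^2\big)&=\sum_ia_{k_i}\big(2\Delta(\mathbf k)d_i+d_i^2\big)\\
&\ge-2\mu\Delta(\mathbf k)^2+\sum_i\big(\tfrac12d_i^2-2\varepsilon\Delta(\mathbf k)|d_i|\big)\\
&\ge-86\varepsilon^2\Delta(\mathbf k)^2.
\end{align*}
Let $\Delta_*=\max\Delta$. Then $e^{-86\varepsilon^2t}\Delta^2/\Delta_*$ is a subsolution of \eqref{eq:area} which initially lies below $A$, so $\max A(\cdot,t)\ge e^{-86\varepsilon^2t}\Delta_*$. The largest triangle in a disc of radius $r$ has area $\frac{3\sqrt3}4r^2$, and hence $\max A(\cdot,t)\le\frac{3\sqrt3}4\|x(t)\|^2$. On the other hand, the initial polygon contains a disc of radius $1/2$, and the largest area of a triangle in the polygon is attained at three of its vertices. Thus $\Delta_*\ge\frac{3\sqrt3}{16}$, and \eqref{eq:exp} follows.
\end{proof}

Our gains require each robot to know its index and to share a clock with the others, and on the ring they depend on $N$. We do not know whether the factor $\log^2t$ in Theorem~\ref{thm:main}(c) can be reduced. Nor do we know whether suitable gains in \eqref{eq:sys} achieve the rate $t^{-m}$ on the range of $\nabla^m$ for $m\ge2$. On that range unit gains give $t^{-m/2}$, while for our gains we have proved only $t^{-1}$.

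\end{document}
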